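\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lpos}{\lambda^{+}_{\min}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Gauss-Newton conditioning in deep linear networks\\
from the eigenvalue equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gauss-Newton (GN) matrix is a standard measure of the curvature of a
neural network's loss. Zhao, Singh and Lucchi bounded its condition number,
for linear networks of any depth, by the condition number of the input
covariance times a convex combination of layer-wise terms. We give a simpler
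proof of this bound. Evaluating $\|Gv\|^2/\ip{v}{Gv}$ at an eigenvector
splits each non-zero eigenvalue of the GN matrix $G$ into a weight factor and
a data factor, and each factor is bounded in one line. The proof needs no
Kronecker products, no matrix square root and no auxiliary Gram matrix, and it
covers singular covariances without an extra step. The same argument gives
their bounds for residual networks and for one-hidden layer Leaky ReLU
networks.
\end{abstract}

\section{Introduction}

Gradient descent on a quadratic is slow when the non-zero curvatures differ
widely in size. For a neural network trained with the squared loss, the
relevant quadratic comes from linearising the network in its parameters, and
its curvatures are the eigenvalues of the Gauss-Newton (GN) matrix. One would
like to know how much of their spread is due to the data, and how much to the
weights.

The main result of \citet[Lemma~2]{zhao} answers this for deep linear networks
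with a product of two terms, one for each source. Their proof first replaces
the GN matrix by a second matrix with the same non-zero eigenvalues. It then
writes that matrix as a sum of Kronecker products, estimates each summand, and
separates the covariance from the weights layer by layer. If the covariance is
singular, as it is whenever there are fewer samples than input dimensions, the
second matrix is singular too, and a further reduction is needed to reach its
smallest non-zero eigenvalue.

\paragraph{Contributions.}
We prove the same bound, with the same constants, directly from the equation
$Gv=\lambda v$. The whole argument rests on the identity \eqref{eq:split}. It
separates the data from the weights once for all layers, and the zero
eigenvalues of the covariance drop out of it. We use only the product rule, the
definition of the extreme singular values, and the existence of an orthonormal
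eigenbasis for a symmetric matrix. The argument also covers skip connections,
general convex losses and one hidden Leaky ReLU layer.

\section{Setup and background}

\paragraph{Setting.}
The inputs are $x_1,\dots,x_n\in\R^d$, with covariance
$\Sigma=\frac1n\sum_i x_ix_i^\top$. We assume $\Sigma\ne0$, and allow it to be
singular. The network is a map $F_\theta:\R^d\to\R^k$. For vectors, matrices
and tuples of matrices, $\ip{\cdot}{\cdot}$ is the entrywise inner product and
$\|\cdot\|$ is the corresponding (Frobenius) norm.

\paragraph{Gauss-Newton matrix.}
The GN matrix is
$G=\frac1n\sum_i\nabla_\theta F_\theta(x_i)\nabla_\theta F_\theta(x_i)^\top$.
Writing $\partial_v$ for the derivative in the parameter direction $v$, this
means that
\begin{equation}\label{eq:gn}
\ip{u}{Gv}=\frac1n\sum_{i=1}^n
\ip{\partial_uF_\theta(x_i)}{\partial_vF_\theta(x_i)}
\qquad\text{for all }u,v.
\end{equation}

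\paragraph{Singular values.}
Let $\smin(A)$ and $\smax(A)$ be the minimum and maximum of $\|Az\|$ over unit
vectors $z$. If $A$ has at least as many rows as columns, these are its usual
extreme singular values. Applying the definition to $B$ and each row of a
matrix $M$, and then to $A$ and each column of $MB^\top$, gives
\begin{equation}\label{eq:stretch}
\smin(A)\,\smin(B)\,\|M\|\;\le\;\|AMB^\top\|\;\le\;\smax(A)\,\smax(B)\,\|M\|.
\end{equation}

\section{Related work}

\textbf{Proofs through Kronecker products.}
\citet{zhao} start from the factorisation of $G$ given by \citet{singh}.
Earlier, \citet[Section~5]{du} bounded the extreme eigenvalues of the
prediction-space Gram matrix of a deep linear network. They too write it as a
sum of Kronecker products, after a reduction to linearly independent inputs.
Their estimates yield \eqref{eq:eig} below once they are transferred to $G$
and the data are split off. The Kronecker route is also the one taken by
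\citet[Lemma~A.7]{laus} and by \citet{deng}. It is the simplest earlier proof
of the bound that we know, and we compare with it in
Section~\ref{sec:discussion}.

\textbf{Gradient norms.}
The closest work in technique concerns Polyak-\L{}ojasiewicz (PL)
inequalities. \citet[Theorem~2.2]{hardt} apply the lower bound in
\eqref{eq:stretch} to each layer's gradient in a linear residual network and
sum over the layers. We borrow this step. Their estimate is one-sided, and
its constant vanishes for singular $\Sigma$. \citet{nguyen} use similar
estimates for non-linear networks. For two-layer linear networks, \citet{xu}
express a local PL constant as a product of a loss term and a weight term. Our
quotient $\|Gv\|^2/\ip{v}{Gv}$ is the PL quotient of a quadratic, whose
infimum is well known to be the smallest non-zero eigenvalue
\citep[Section~2.4]{garrigos}.

\textbf{Multiplicative eigenvalue bounds.}
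Bounds on the eigenvalues of a congruence $T^\top ST$, as multiples of those
of $S$, go back to \citet{ostrowski}. Recently,
\citet[Proposition~2.7]{castin} used singular value inequalities to obtain a
product bound for the condition number of two-factor low-rank adapters.

The ingredients of our proof are thus familiar. What we add is the observation
that the gradient-norm computation, carried out at an eigenvector of $G$, gives
both ends of the non-zero spectrum at once and for data of any rank. None of
the results above is assumed in what follows.

\section{Theoretical characterisation}

\textbf{Pseudo-condition number.}
For a non-zero positive semidefinite matrix $S$, let $\lpos(S)$ be its smallest
non-zero eigenvalue. As in \citet{zhao}, $\kappa(S)=\lmax(S)/\lpos(S)$. For a
matrix $A$ with $\smin(A)>0$, we put $\kappa(A)=\smax(A)/\smin(A)$.

\subsection{Action of the Gauss-Newton matrix}

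Let $F_\theta(x)=W^L\cdots W^1x$, where $W^\ell\in\R^{a_\ell\times a_{\ell-1}}$,
$a_0=d$ and $a_L=k$. Collect the layers above and below layer $\ell$ in
\[
A_\ell=(W^L\cdots W^{\ell+1})^\top\in\R^{a_\ell\times k},
\qquad
B_\ell=W^{\ell-1}\cdots W^1\in\R^{a_{\ell-1}\times d},
\]
with $A_L=I_k$ and $B_1=I_d$. A parameter direction is a tuple
$v=(v_1,\dots,v_L)$ in which $v_\ell$ has the shape of $W^\ell$. By the product
rule, $\partial_vF_\theta(x)=E_vx$, where
$E_v=\sum_\ell A_\ell^\top v_\ell B_\ell$. Hence \eqref{eq:gn} reads
\begin{equation}\label{eq:action}
\ip{u}{Gv}=\ip{E_u}{E_v\Sigma}
=\sum_{\ell=1}^L\ip{u_\ell}{A_\ell E_v\Sigma B_\ell^\top},
\qquad\text{so}\qquad
(Gv)_\ell=A_\ell E_v\Sigma B_\ell^\top.
\end{equation}

\subsection{The bound for $L$ layers}

\begin{lemma}\label{lem:main}
Put $\alpha_\ell=\smin^2(A_\ell)\,\smin^2(B_\ell)$ and
$\omega_\ell=\smax^2(A_\ell)\,\smax^2(B_\ell)$. Every non-zero eigenvalue
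$\lambda$ of $G$ satisfies
\begin{equation}\label{eq:eig}
\lpos(\Sigma)\sum_{\ell=1}^L\alpha_\ell\;\le\;\lambda\;\le\;
\lmax(\Sigma)\sum_{\ell=1}^L\omega_\ell.
\end{equation}
Consequently, if all $\alpha_\ell>0$ and
$\gamma_\ell=\alpha_\ell/\sum_i\alpha_i$, then
\begin{equation}\label{eq:main}
\kappa(G)\;\le\;
\kappa(\Sigma)\sum_{\ell=1}^L\gamma_\ell\,\kappa(A_\ell)^2\kappa(B_\ell)^2
\;\le\;\kappa(\Sigma)\max_{1\le\ell\le L}\kappa(A_\ell)^2\kappa(B_\ell)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $Gv=\lambda v$ with $\|v\|=1$, and write $E=E_v$. By \eqref{eq:action},
\[
\lambda=\ip{v}{Gv}=\ip{E}{E\Sigma},
\qquad
\lambda^2=\|Gv\|^2=\sum_\ell\|A_\ell E\Sigma B_\ell^\top\|^2.
\]
Since $\lambda\neq0$, we have $E\Sigma\ne0$. Dividing the second equation by
the first gives
\begin{equation}\label{eq:split}
\lambda=
\frac{\sum_\ell\|A_\ell E\Sigma B_\ell^\top\|^2}{\|E\Sigma\|^2}
\cdot
\frac{\|E\Sigma\|^2}{\ip{E}{E\Sigma}}.
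\end{equation}
By \eqref{eq:stretch}, the first factor lies between $\sum_\ell\alpha_\ell$ and
$\sum_\ell\omega_\ell$. In an orthonormal basis with $\Sigma q_j=s_jq_j$, the
second factor is $\sum_js_j^2\|Eq_j\|^2\big/\sum_js_j\|Eq_j\|^2$. This is an
average of the $s_j$ with weights $s_j\|Eq_j\|^2$, which vanish when $s_j=0$,
so it lies between $\lpos(\Sigma)$ and $\lmax(\Sigma)$. This proves
\eqref{eq:eig}. The ratio of the two ends of \eqref{eq:eig} is
$\kappa(\Sigma)\sum_\ell\gamma_\ell\,\omega_\ell/\alpha_\ell$. As
$\omega_\ell/\alpha_\ell=\kappa(A_\ell)^2\kappa(B_\ell)^2$ and
$\sum_\ell\gamma_\ell=1$, we obtain \eqref{eq:main}.
\end{proof}

\begin{remark}[Agreement with the original statement]
Inequality \eqref{eq:main} is Lemma~2 of \citet{zhao}. In their notation
$A_\ell^\top=W^{L:\ell+1}$ and $B_\ell^\top=W^{1:\ell-1}$. Their hidden widths
exceed $\max\{d,k\}$, so our $\smin$ is the usual smallest singular value. They
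write the left side as $\kappa(\widehat G_O)$ for their auxiliary matrix
$\widehat G_O$; Appendix~\ref{app:notation} checks that this is the same
number. The hypothesis also ensures that $G\ne0$: if $\alpha_\ell>0$ and
$x_i\ne0$, then $A_\ell\neq0$ and $B_\ell x_i\ne0$, so $E_vx_i\ne0$ for some $v$.
\end{remark}

\textbf{One hidden layer.}
For $F_\theta(x)=WVx$ we have $(A_1,B_1)=(W^\top,I_d)$ and $(A_2,B_2)=(I_k,V)$.
Whenever the denominator is positive, \eqref{eq:eig} gives their Lemma~1:
\[
\kappa(G)\le\kappa(\Sigma)\,
\frac{\smax^2(W)+\smax^2(V)}{\smin^2(W^\top)+\smin^2(V)}.
\]

\begin{remark}[Other convex losses]\label{rem:ggn}
The generalised GN matrix is
$\frac1n\sum_i\nabla_\theta F_\theta(x_i)\,C_i\,\nabla_\theta F_\theta(x_i)^\top$,
where $C_i\succeq0$ is the Hessian of the $i$-th loss in the network output. It
satisfies \eqref{eq:action} with $E\Sigma$ replaced by
$\mathcal S(E)=\frac1n\sum_iC_iEx_ix_i^\top$. The operator $\mathcal S$ on
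$k\times d$ matrices is symmetric and positive semidefinite. Expanding $E$ in
its eigenbasis shows that $\|\mathcal S(E)\|^2/\ip{E}{\mathcal S(E)}$ is again
an average of non-zero eigenvalues. So if $\mathcal S\neq0$,
Lemma~\ref{lem:main} holds with $\mathcal S$ in place of $\Sigma$. This includes
softmax cross-entropy, for which $\mathcal S$ is always singular.
\end{remark}

\subsection{Linear residual networks with $L$ layers}

Let $F_\theta(x)=(W^L+\beta I)\cdots(W^1+\beta I)x$, with rectangular identity
matrices where needed. The substitution $W^\ell\mapsto W^\ell+\beta I$ is a
translation of parameter space, so $G$ equals the GN matrix of the plain
network at the shifted weights. Lemma~\ref{lem:main} therefore holds with
$A_\ell$ and $B_\ell$ formed from the matrices $W^\ell+\beta I$. This is the
residual bound of \citet[Section~4.3]{zhao}.

\section{Extension to Leaky ReLU activations}

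Let $F_\theta(x)=W\phi(Vx)$, where $\phi(z)=\max\{cz,z\}$ acts entrywise and
$c\in[0,1]$. If a pre-activation is zero, derivatives are taken by the chain
rule with any fixed value $\phi'(0)\in[c,1]$. Let $X\in\R^{d\times n}$ have
columns $x_i$, and put $H=\phi(VX)$ and $\Gamma=H^\top H$. Dividing $\lambda^2$
by $\lambda$ now gives Lemma~4 of \citet{zhao}.

\begin{lemma}\label{lem:leaky}
Whenever the denominator is positive,
\begin{equation}\label{eq:leaky}
\kappa(G)\le
\frac{\smax^2(X)\,\smax^2(W)+\lmax(\Gamma)}
{c^2\,\smin^2(X)\,\smin^2(W^\top)+\lambda_{\min}(\Gamma)}.
\end{equation}
\end{lemma}

Here $\smin^2(X)=\lambda_{\min}(X^\top X)$ and
$\smin^2(W^\top)=\lambda_{\min}(WW^\top)$, as in the original proof, and either
may be zero. We prove the lemma in Appendix~\ref{app:leaky}.

\section{Discussion and conclusion}\label{sec:discussion}

\textbf{Summary.}
The conditioning bound follows from the formula \eqref{eq:action} for $Gv$, one
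division, and the estimate \eqref{eq:stretch}. That estimate carries the same
information as the extreme eigenvalues of a Kronecker product, which is why the
constants agree. The saving is in the constructions that surrounded it, as the
following table shows.

\begin{center}
\begin{tabular}{@{}p{0.60\textwidth}p{0.33\textwidth}@{}}
\toprule
Step in the Kronecker proof & In the present proof\\
\midrule
Vectorise the Jacobian and factor $G=U(I\otimes\Sigma)U^\top$
& The product rule, \eqref{eq:action}\\
Form $\Sigma^{1/2}$ and transfer the spectrum to a second matrix
& Not needed\\
Expand that matrix as a sum of Kronecker products
& Not needed\\
Apply Weyl's inequalities and the Kronecker eigenvalue formula
& Sum \eqref{eq:stretch} over the layers\\
Split off $\Sigma$ in each layer by eigenvalue bounds for products
& One weighted average\\
Reduce to the span of the inputs if $\Sigma$ is singular
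& Not needed\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Limitations and future work.}
We have simplified the proof of the bounds without changing their values. They
hold at a fixed point of parameter space and do not describe how the weights
move in training. The lower bound in \eqref{eq:eig} is trivial when every
$\alpha_\ell$ vanishes, as happens with a narrow bottleneck. For cross-entropy,
the operator $\mathcal S$ of Remark~\ref{rem:ggn} depends on the current
predictions, and we have not estimated its condition number.

\appendix

\section{Relation to the auxiliary matrix $\widehat G_O$}\label{app:notation}

This appendix only matches notation and is not used in any proof. Let
$Tv=E_v\Sigma^{1/2}$. Then $T^*T=G$ by \eqref{eq:action}, while
\[
TT^*Y=\sum_{\ell=1}^L
A_\ell^\top A_\ell\,Y\,\Sigma^{1/2}B_\ell^\top B_\ell\Sigma^{1/2}
\qquad\text{for }Y\in\R^{k\times d}.
\]
When the entries of $Y$ are listed row by row, the matrix of $TT^*$ is
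$\sum_\ell A_\ell^\top A_\ell\otimes\Sigma^{1/2}B_\ell^\top B_\ell\Sigma^{1/2}$,
which is the matrix $\widehat G_O$ of \citet{zhao}. Since $T^*T$ and $TT^*$
have the same non-zero eigenvalues, $\kappa(\widehat G_O)=\kappa(G)$. In the
Leaky ReLU case, take for $T$ the map $v\mapsto Z_v$ of
Appendix~\ref{app:leaky}. Then $T^*T=nG$ and their $\widehat G_O$ is $TT^*$, so
the condition numbers agree again.

\section{Proof of Lemma~\ref{lem:leaky}}\label{app:leaky}

\begin{proof}
Let $D=\phi'(VX)$, and let $\odot$ denote the entrywise product. For a
direction $v=(v_1,v_2)$ in the parameters $(V,W)$, the vectors
$\partial_vF_\theta(x_i)$ are the columns of $Z_v=W(D\odot(v_1X))+v_2H$. By
\eqref{eq:gn},
\[
n\ip{u}{Gv}=\ip{Z_u}{Z_v}
=\ip{u_1}{(D\odot(W^\top Z_v))X^\top}+\ip{u_2}{Z_vH^\top}.
\]
Let $v$ be a unit eigenvector with eigenvalue $\lambda\ne0$, and write $Z=Z_v$.
Then $n\lambda=\|Z\|^2$ and $(n\lambda)^2=\|nGv\|^2$, so
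\[
n\lambda=\frac{\|(D\odot(W^\top Z))X^\top\|^2+\|ZH^\top\|^2}{\|Z\|^2}.
\]
The entries of $D$ lie in $[c,1]$, so $c\|M\|\le\|D\odot M\|\le\|M\|$ for every
$M$. Apply \eqref{eq:stretch}, with one factor equal to the identity, to each
of $X$, $W^\top$ and $H$. This shows that for every $Z\ne0$ the quotient above
lies between the denominator and the numerator of \eqref{eq:leaky}. In
particular the adjoint of $v\mapsto Z_v$ is non-zero, so $G\ne0$. Taking the
ratio of the two bounds proves \eqref{eq:leaky}.
\end{proof}

\end{document}
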